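\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{\textbf{#1}}}

\begin{document}
\title{When Do Competing First-Price Auctions Have a Pure Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game of Paes Leme, Sivan and Teng, in which $m$ ad exchanges choose auctions and $n$ i.i.d.\ bidders bid for the average auction. With reserve prices, their prediction of a first-price market concerns pure equilibria. We show that, for exchanges of equal size, pure first-price equilibria disappear at $m\approx\sqrt n$. For every value distribution with hazard rate bounded away from zero and density $f$ continuously differentiable near zero, the threshold as $m\to\infty$ is
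\[
m=\sqrt n-\frac{f'(0)}{4f(0)^2}+o(1).
\]
Below it a first-price equilibrium exists, and above it none does. With two uniform bidders, three equal exchanges are already too many.
\end{abstract}

\section{Introduction}

Paes Leme, Sivan and Teng~\cite{PST} explain the move of display ad exchanges to first-price auctions through a game between the exchanges. Each exchange picks an auction, and the bidders use one bidding function everywhere. Without reserves, everyone running first-price is the unique equilibrium. With reserves, their main theorem (Theorem 4.1 there) states that exchanges choosing between first-price and second-price auctions all choose first-price in any pure equilibrium. They also show that no common reserve is an equilibrium, and they report an asymmetric equilibrium for two exchanges and two uniform bidders.

How far do these results reach? Can ``no symmetric equilibrium'' be improved to ``no equilibrium'', or is there always a first-price profile on which the market can settle? For equal market shares we locate the boundary between the two answers.

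\paragraph{Many exchanges, and why no first-price profile is stable:} Suppose the hazard rate is bounded away from zero and the density is continuously differentiable near zero, and put $c_F=-f'(0)/(4f(0)^2)$. If $m$ is large and $m\ge\sqrt n+c_F+\eps$, no profile of first-price auctions with reserves is an equilibrium. In these markets, the statement that every pure equilibrium is first-price can hold only vacuously. For uniform values we give the explicit condition $m\ge\sqrt n+2$, and we show that the two-bidder example of~\cite{PST} has no pure first-price equilibrium for any $m\ge3$.

\paragraph{Many bidders, and why the bound is tight:} Under the same assumptions, if $m$ is large and $m\le\sqrt n+c_F-\eps$, we construct a first-price equilibrium. It also withstands deviations to second-price auctions.

\paragraph{Where the square root comes from:} The decisive deviation is for the exchange with the second-highest reserve to overtake the highest one. It gives up some sales and raises all higher bids. By the first-order condition of the top exchange, these two effects cancel to leading order. A gain of relative size $1/n$ remains, because the lost sales were made slightly below the top reserve. So does a loss of relative size $1/m^2$, because more bidders now clear the overtaken reserve. The deviation pays when $1/n$ exceeds $1/m^2$.

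\paragraph{Arbitrary shares:} We do not determine the threshold for unequal shares, but two of our results hold for all shares. In a pure first-price equilibrium, no two exchanges have the same reserve. And for bounded values with bounded density, the first-price game has mixed equilibria, whose revenue tends to the no-reserve revenue as the largest share tends to zero.

\paragraph{Related Work.} The model and the observation that bids jump at reserves are due to~\cite{PST}. Their derivation assumes that every reserve is bid by some type. With three exchanges the bids can jump over a reserve, so we rederive the bidding function and rely on none of their theorems. We know of no other work on the existence of equilibria in this game. To a bidder, the market is a first-price auction with a secret random reserve, as in Elyakime et al.~\cite{ELLV}.

In the classical models of competing auctions~\cite{McA,PS,BS}, each buyer visits one seller. In that setting Julien~\cite{Jul} finds two-seller markets with no pure equilibrium. Vir\'ag~\cite{Vir} shows that reserves vanish in large markets and gives conditions for a symmetric pure equilibrium; Theorem~\ref{thm:mixed} is an analogue of his first result. Aggarwal, Perlroth and Zhao~\cite{APZ} bound the revenue lost when channels set reserves against autobidders, and Mazorra, Pan and Schlegel~\cite{MPS} study intermediaries competing to auction one good. In both, a bidder can bid differently in different auctions.

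\paragraph{Organization.} Section~\ref{sec:model} describes bids and payoffs. Section~\ref{sec:warm} rules out ties and derives the first-order conditions. Section~\ref{sec:results} states the main results, Section~\ref{sec:example} works out the uniform case, and Section~\ref{sec:proofs} proves the remaining theorems.

\section{Model and Notation}\label{sec:model}

\subsection{The first-price market}
There are $n\ge2$ bidders with values drawn independently from $F$. The distribution has finite mean and support $[0,\bar v]$ with $\bar v\le\infty$. Its density $f$ is continuous on $[0,\bar v)$ and positive on $(0,\bar v)$. There are $m\ge2$ exchanges, and a query comes from exchange $j$ with probability $\lambda_j>0$.

In the \emph{first-price market}, each exchange $j$ picks a reserve $r_j\ge0$ for a first-price auction. The bidders see the reserves but not the origin of the query. They play a symmetric equilibrium $\beta$ that is strictly increasing above the lowest reserve. Each exchange maximizes its expected revenue per query, and a \emph{pure equilibrium} is a pure Nash equilibrium of this game. For convenience we also assign best-response bids to types above $\bar v$.

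Write
\[
G=F^{n-1},\quad g=G',\quad \Gamma(v)=\int_0^vG,\quad \rho=\frac{\Gamma}{G},\quad \beta_0(v)=v-\rho(v),\quad H(v)=\int_0^v\beta_0Gf,
\]
with $0/0=0$. Here $\beta_0$ is the bidding function without reserves, and $\rho g/G=1-\rho'$. Number the exchanges so that $r_1\le\dots\le r_m$, and let $\Lambda_k=\sum_{i\le k}\lambda_i$. Given \emph{thresholds} $0\le a_1\le\dots\le a_m<a_{m+1}=\infty$, put
\[
S_k=\sum_{i\le k}\lambda_i\Gamma(a_i),\qquad C_k=\frac{S_k}{\Lambda_k},\qquad b_k=\beta_0+\frac{C_k}{G},\qquad U(v)=\sum_i\lambda_i\big(\Gamma(v)-\Gamma(a_i)\big)^+,
\]
and let $w=U/G$ and $L_k(v)=\Lambda_k(v-r_k)$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:bid}
There is a unique sequence of thresholds such that, for all $k$,
\begin{equation}\label{eq:thr}
r_k\ge b_k(a_k),\quad\text{with equality if }a_k<a_{k+1}.
\end{equation}
Namely, with $a_0=0$, the threshold $a_k$ is the first $v\ge a_{k-1}$ at which one of the lines $L_k,\dots,L_m$ reaches $w$. The essentially unique bidding equilibrium has interim utility $U$. Types in $[a_k,a_{k+1})$ bid $b_k$ and clear exactly $r_1,\dots,r_k$. The thresholds are continuous in the reserves, and
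\begin{equation}\label{eq:sand}
a_k-\frac{\Lambda_{k-1}}{\Lambda_k}\rho(a_k)\le r_k\le a_k .
\end{equation}
\end{lemma}

\subsection{Payoffs of the exchanges}
Let $C(v)=C_k$ on $[a_k,a_{k+1})$; this function is nondecreasing. Exchange $k$ earns $n\pi_k$, where
\begin{equation}\label{eq:pay}
\pi_k=\int_{a_k}^\infty\beta Gf=H(\infty)-H(a_k)+\int_{a_k}^\infty Cf .
\end{equation}
In particular, reserve $0$ guarantees a payoff of at least $H(\infty)>0$.

Suppose that $0<a_{k+1}<\dots<a_m<\bar v$. For $i>k$, the threshold $a_i$ is then the unique root $a\ge r_i$ of
\begin{equation}\label{eq:root}
\Lambda_i(a-r_i)G(a)=\Lambda_{i-1}\Gamma(a)-S_{i-1}.
\end{equation}
So the first $k$ exchanges affect the others only through $S_k$. With $r_{k+1},\dots,r_m$ fixed, we may write
\begin{equation}\label{eq:V}
\pi_k=V_k(S_k)-H(a_k)-C_kF(a_k),\qquad V_k(S_k)=H(\infty)+C_kF(a_{k+1})+\int_{a_{k+1}}^\infty Cf .
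\end{equation}
Define
\[
N_k=V_k'(S_k)-\frac{F(a_k)}{\Lambda_k},\qquad A_k=\Lambda_k(a_k-r_k)\frac{g(a_k)}{G(a_k)},\qquad \theta_k=\frac{A_k}{A_k+\lambda_k}.
\]
If also $k\ge2$ and $0<a_k<a_{k+1}$, then \eqref{eq:root} gives $da_k/dS_{k-1}=-1/((A_k+\lambda_k)G(a_k))$ and $dS_k/dS_{k-1}=\theta_k$. Moreover $V_{k-1}=V_k-(C_k-C_{k-1})F(a_k)$, where $C_k-C_{k-1}=\lambda_k(a_k-r_k)G(a_k)/\Lambda_{k-1}$. Differentiating,
\begin{equation}\label{eq:Vp}
V_m'=\frac1{\Lambda_m},\qquad
V_{k-1}'=\frac{F(a_k)}{\Lambda_{k-1}}+\theta_k\left(N_k+\frac{\lambda_kF(a_k)}{(n-1)\Lambda_k\Lambda_{k-1}}\right).
\end{equation}
By downward induction, $V_k$ is continuously differentiable and $N_k>0$.

\section{Warm Up: No two exchanges share a reserve}\label{sec:warm}

Theorems 4.2 and 4.3 of~\cite{PST} say that the reserves cannot all be equal. In fact no two of them can be.

\begin{theorem}\label{thm:ties}
For arbitrary shares, every pure equilibrium of the first-price market has $0<a_1<\dots<a_m<\bar v$. Hence the reserves are positive and distinct, and $r_kf(a_k)=\lambda_kN_k$ for all $k$.
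\end{theorem}

\begin{proof}
Every exchange has a positive payoff, so $a_m<\bar v$. Assume inductively that $a_k<a_{k+1}<\dots<a_{m+1}$. Let $j,\dots,k$ be the block of exchanges with threshold $a=a_k$, and let $\mu$ be its total share. We show that $a>0$ and $j=k$. By continuity, \eqref{eq:V} remains valid for the deviations below.

If $a=0$, let $j$ set a small positive reserve, with threshold $\delta$. The rest of the block keeps threshold $0$. The gain is $\lambda_j\Gamma(\delta)(N_k+o(1))-H(\delta)$, which is positive because $H(\delta)=O(\delta\Gamma(\delta))$.

Now suppose $a>0$ and $j<k$. Evaluate $w,G,g,f$ at $a$, and put $r=r_k=a-w/\Lambda_k$ and $b=a-w/\Lambda_j$. Then
\begin{equation}\label{eq:b}
b>\lambda_jr/\mu .
\end{equation}
This is clear if $w=0$. Otherwise it holds because $t\mapsto a-w/(\Lambda_{j-1}+t)$ is strictly concave and nonnegative at $t=0$.

If $w>0$, let $j$ move slightly above $r$. The lines of the other block members lose slope $\lambda_j$ and now pass strictly below $w$ at $a$. So the whole block moves to some $a+\delta$, and $j$ gains $G\delta(\mu N_k-rf)+o(\delta)$. Hence $\mu N_k\le rf$, and $\lambda_jN_k<bf$ by \eqref{eq:b}.

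Next, whether or not $w>0$, let $j$ lower its reserve so that its line reaches $w$ at $a-\delta$. This raises $w(a)$ by $\lambda_j\delta+o(\delta)$. Among the remaining lines of the block, $L_k$ is steepest and is highest at $a$. So the rest of the block moves together to $a+\delta'$, where $\delta'=\lambda_j\delta/(A_k+\mu-\lambda_j)+o(\delta)$. With $\theta=A_k/(A_k+\mu-\lambda_j)<1$, the sum $S_k$ falls by $\theta\lambda_jG\delta+o(\delta)$. Thus $j$ gains
\[
G\delta\left(bf-(1-\theta)\frac{\lambda_j(r-b)}{\mu-\lambda_j}f-\theta\lambda_jN_k\right)+o(\delta).
\]
The fraction is less than $b$ by \eqref{eq:b}. Also $\theta\lambda_jN_k\le\theta bf$, since $\theta=0$ when $w=0$. So the gain is positive, a contradiction.

With distinct thresholds, exchange $k$ can move $a_k$ slightly in either direction without moving the lower ones. By \eqref{eq:V}, the derivative of its payoff is $G(a_k)(\lambda_kN_k-r_kf(a_k))$, which must vanish.
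\end{proof}

\section{Markets with many exchanges}

\subsection{Main results}\label{sec:results}

Call $F$ \emph{smooth} if $f$ is continuously differentiable near $0$ and $f/(1-F)\ge h_0>0$ on $[0,\bar v)$. Let $c_F=-f'(0)/(4f(0)^2)$. The uniform distribution is smooth with $c_F=0$, and the exponential distribution is smooth with $c_F=1/4$.

\begin{theorem}\label{thm:main}
For every smooth $F$ and every $\eps>0$ there is $m_0$ such that the following holds for all $n\ge2$ and all $m\ge m_0$ exchanges with equal shares.
\begin{enumerate}
\item[(a)] If $m\ge\sqrt n+c_F+\eps$, the first-price market has no pure equilibrium.
\item[(b)] If $m\le\sqrt n+c_F-\eps$, it has a pure equilibrium. In that equilibrium no exchange gains by switching to a second-price auction with any reserve, whichever increasing symmetric equilibrium the bidders then play.
\end{enumerate}
\end{theorem}

For uniform values, non-existence holds with explicit constants.

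\begin{theorem}\label{thm:unif}
Let $F=U[0,1]$ and let the shares be equal. If $m\ge\sqrt n+2$, or if $n=2$ and $m\ge3$, the first-price market has no pure equilibrium.
\end{theorem}

The profitable deviations are themselves first-price auctions. So in these markets no first-price profile is an equilibrium in any larger class of auctions either. Mixing restores existence, but small exchanges lose the whole benefit of reserves. Let $R_0=nH(\infty)$ be the revenue without reserves.

\begin{theorem}\label{thm:mixed}
Fix $n$ and a distribution $F$ with support $[0,1]$ and bounded density. For arbitrary shares, the first-price market has a mixed equilibrium. In every mixed equilibrium the expected revenue per query lies between $R_0$ and $R_0+o(1)$, as $\max_j\lambda_j\to0$.
\end{theorem}

\paragraph{The equilibrium conditions for equal shares:} Scaling all shares changes no bid, so until the proof of Theorem~\ref{thm:mixed} we take $\lambda_j=1$ and $\Lambda_k=k$. By Theorem~\ref{thm:ties} and \eqref{eq:Vp}, in a pure equilibrium the numbers $N_k=r_kf(a_k)$ satisfy
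\begin{align}
N_m&=\frac{1-F(a_m)}m,\label{eq:top}\\
N_{k-1}&=\frac{F(a_k)-F(a_{k-1})}{k-1}+\theta_k\left(N_k+\frac{F(a_k)}{(n-1)k(k-1)}\right)\qquad(2\le k\le m).\label{eq:rec}
\end{align}
Put $x_k=\Gamma(a_{k-1})/\Gamma(a_k)$ and $\kappa_k=C_{k-1}/\Gamma(a_k)\le x_k$, with $\kappa_1=0$. For distinct thresholds, the definitions give
\begin{equation}\label{eq:id}
\begin{gathered}
a_k-r_k=(1-\tfrac1k)(1-\kappa_k)\rho(a_k),\qquad A_k=(k-1)(1-\kappa_k)(1-\rho'(a_k)),\\
(k-1)\kappa_k=x_k\big(1+(k-2)\kappa_{k-1}\big).
\end{gathered}
\end{equation}
For $k\ge2$ the bid jumps by $(1-\kappa_k)\rho(a_k)/k$ at $a_k$, and $\beta'=(1-\rho')(1-C_{k-1}/\Gamma)$ on $(a_{k-1},a_k)$.

\paragraph{Estimates for smooth distributions:} Rescale values so that $f(0)=1$, and let $\alpha=f'(0)=-4c_F$. Integration by parts gives $n\Gamma=F^n/f+\int_0^vF^nf'/f^2$. Hence for small $v$, uniformly in $n$,
\begin{equation}\label{eq:rho}
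\rho=\frac{F}{nf}\big(1+O(v/n)\big),\qquad \rho'=\frac{1+O(v)}n,\qquad \frac v\rho=n\Big(1+\frac{\alpha v}2+o(v)+O(v/n)\Big).
\end{equation}
In this range $\rho$ increases and $g/G$ decreases. We often use $(\ln\Gamma)'=1/\rho$.

In a pure equilibrium, \eqref{eq:top} gives $\E[v\mid v\le a_m]\le\beta_0(a_m)\le r_m\le1/(h_0m)$. So $a_m=O(1/m)$, and \eqref{eq:rho} applies at all thresholds when $m$ is large. For smooth $F$, implied constants depend only on $F$ and $\eps$, and $o(\cdot)$ refers to $m\to\infty$ uniformly in $n$ and $k$.

\subsection{An example study with uniform values}\label{sec:example}

For uniform values $\rho(v)=v/n$. We first show that the thresholds are spread out, and then evaluate the overtaking deviation. Both lemmas also cover smooth distributions.

\begin{lemma}\label{lem:spread}
Let $F$ be uniform, or let $F$ be smooth and $m$ large. In a pure equilibrium, $\kappa_k\le1/2$ for all $k$.
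\end{lemma}

\begin{proof}
Take the first $k$ with $\kappa_k>1/2$. By \eqref{eq:id}, $x_k>(k-1)/k$. Rearranging \eqref{eq:rec},
\[
N_k-N_{k-1}+\frac{F(a_k)-F(a_{k-1})}{k-1}=\frac1{A_k+1}\left(N_k-\frac{A_kF(a_k)}{(n-1)k(k-1)}\right).
\]
Divide by $a_k$, and suppose first that $F$ is uniform. Then $d:=1-a_{k-1}/a_k\le\frac1n\ln\frac k{k-1}$ and $A_k+1\le B:=1+\frac{k-1}2(1-\frac1n)$. The right side equals $(1-\frac{1-\kappa_k}n)/(A_k+1)\ge(1-\frac1{2n})/B$. By the formulas for the jump and the slope of $\beta$, the left side is at most $\frac1{2nk}+\frac{dB}{k-1}$. Therefore
\[
1\le\frac1n\left(\frac12+\frac B{2k}+\frac B{k-1}\cdot\frac Bk\cdot k\ln\frac k{k-1}\right).
\]
Each of $B/k$, $B/(k-1)$ and $k\ln\frac k{k-1}$ decreases in $k$. At $k=2$ the right side is below $0.95$ for $n=2$, where $B=5/4$, and below $0.82$ for $n\ge3$, where $B<3/2$. This is a contradiction.

For smooth $F$, each bound holds up to a factor $1+O(1/m)$ by \eqref{eq:rho}. The left side has the extra term $r_{k-1}(f(a_k)-f(a_{k-1}))/a_k=O(d/m)$, which is absorbed in such a factor because $B/(k-1)\ge1/4$. So the contradiction persists for large $m$.
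\end{proof}

For the non-existence proofs, write $a,r,x,\kappa$ for $a_m,r_m,x_m,\kappa_m$. Functions with no argument outside an integral are evaluated at $a$. Lemma~\ref{lem:spread} and \eqref{eq:id} give
\begin{equation}\label{eq:Q}
(m-1)\kappa\le mx/2,\qquad Q:=1-mx+(m-1)\kappa\le1-mx/2 .
\end{equation}

\begin{lemma}\label{lem:leap}
In the setting of Lemma~\ref{lem:spread} with $m\ge3$, exchange $m-1$ has a deviation that gains $f\rho\Gamma\cdot(E-P)$. Here, with $y=\Gamma(v)/\Gamma(a)$,
\begin{equation}\label{eq:E}
E=\frac{(1-x)(1-\kappa)}m+\int_x^1\frac{(\beta f)'(v)}{f(a)}\,\frac{\rho(v)}{\rho(a)}\Big(1-\frac xy\Big)dy .
\end{equation}
If $Q\le0$ then $P=0$. Otherwise there is $\hat a<a$ with $(m-1)(\hat a-r)\ge(m-2)(a-r)$ such that
\begin{equation}\label{eq:P}
P=\frac r\rho\Big(1-\frac{\Gamma(\hat a)}\Gamma\Big)\le\frac r\rho\cdot\frac{Q}{m\big(1+(m-1)(\hat a-r)g/G\big)} .
\end{equation}
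\end{lemma}

\begin{proof}
Let $h(v)=(m-1)(v-r)G(v)-\sum_{i\le m-2}(\Gamma(v)-\Gamma(a_i))$. Then $h(a_{m-1})<0$ because $r>r_{m-1}$, and $h(a)=\Gamma Q/m$. Between these points $(h/G)'\ge1$. If $Q>0$, let $\hat a\in(a_{m-1},a)$ be the root of $h$. Otherwise let $\hat a=a$.

Exchange $m-1$ moves to the reserve $r'=r+(\Gamma(\hat a)-\Gamma(a_{m-1}))/(mG)>r$. The thresholds $(a_1,\dots,a_{m-2},\hat a,a)$ satisfy \eqref{eq:thr} for the reserves $(r_1,\dots,r_{m-2},r,r')$. By \eqref{eq:pay} and \eqref{eq:top}, the gain is
\[
N_m\big(\Gamma(\hat a)-\Gamma(a_{m-1})\big)-\int_{a_{m-1}}^a\beta Gf
=\int_{a_{m-1}}^a(N_m-\beta f)G-N_m\big(\Gamma-\Gamma(\hat a)\big).
\]
Use $N_m=rf$ and integrate by parts against $\Gamma(v)-\Gamma(a_{m-1})$. The substitution $dv=\rho(v)\,dy/y$ gives \eqref{eq:E} and the formula for $P$.

Suppose $Q>0$. Since $Q\le1-\kappa$, we have $a-\hat a\le h(a)/G\le(a-r)/(m-1)$, which is the claimed bound on $\hat a$. Finally, $h'(v)=G(v)\big(1+(m-1)(v-r)g(v)/G(v)\big)$ and $g/G$ decreases. Integrating over $[\hat a,a]$ gives \eqref{eq:P}.
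\end{proof}

It remains to show $E>P$. We will use
\[
J=\int_x^1\Big(1-\frac\kappa y\Big)\Big(1-\frac xy\Big)dy=(1-x)(1+\kappa)-(x+\kappa)\ln\frac1x,
\]
which decreases in $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Suppose there is a pure equilibrium. The integrand in \eqref{eq:E} is $(1-\frac1n)y^{1/n}(1-\frac\kappa y)(1-\frac xy)$. The product of the last two factors, extended by zero to $[0,x]$, is nondecreasing on $[0,1]$. Chebyshev's integral inequality therefore gives
\[
E\ge\frac{(1-x)(1-\kappa)}m+\frac{n-1}{n+1}J>0 .
\]
So we may assume $Q>0$. Then $u:=mx/2<1$ and $\kappa<1/(m-1)$, and \eqref{eq:P} gives
\begin{equation}\label{eq:Pu}
P\le\frac{n-(1-\frac1m)(1-\kappa)}{m+(m-1)(m-2)(1-\kappa)(1-\frac1n)}\,(1-u).
\end{equation}

\step{Three exchanges and two bidders.} Here $\kappa\le3x/4$. Using $x\ln\frac1x\le\frac1e$,
\[
3E\ge2(1-x)-(x+\kappa)\ln\tfrac1x\ge1.35-2x,\qquad 3P\le\frac{(8+3x)(2-3x)}{16-3x}.
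\]
The difference of the two bounds is $(15x^2-18.05x+5.6)/(16-3x)$. The numerator has negative discriminant, so $E>P$.

\step{The case $m\ge\sqrt n+2$.} This includes $n=2$ with $m\ge4$. Since $(m-1)(1-\kappa)>m-2$ and $(m-2)^2\ge n$, the bound \eqref{eq:Pu} yields $P\le\frac{n-1+2/m}{m+n-1}(1-u)$. As $m\ge4$, we have $\kappa\le2x/3$ and so $(1-x)(1-\kappa)\ge1-u$. We claim that
\[
J\ge(1-x)(1+\tfrac23x)-\tfrac53x\ln\tfrac1x\ \ge\ 1+x-\tfrac2m-\tfrac{mx}2=(1-\tfrac2m)(1-u).
\]
For $x\le\frac14$, use $\ln\frac1x\le(1-x)/\sqrt x$. The second expression is then at least $(1-\sqrt x)^2(1+\sqrt x)(1-\frac23\sqrt x)\ge(1-\sqrt x)^2$, and the third is at most $(1-\sqrt x)^2$. For $\frac14<x<\frac12$, the third is at most $\frac12-x$, and the second exceeds this by at least $\frac12+\frac23x(1-x)-\frac5{3e}>0$. This proves the claim.

It now suffices that $\frac1m+(1-\frac2m)\frac{n-1}{n+1}>\frac{n-1+2/m}{m+n-1}$, which rearranges to
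\[
n+\frac{2(m-2)^2}{n+1}<(m-2)^2+m-1 .
\]
The left side is convex in $n$, and the inequality holds at $n=1$ and at $n=(m-2)^2$.
\end{proof}

\subsection{Proofs of the remaining theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose there is a pure equilibrium. On $(a_{m-1},a)$,
\[
(\beta f)'(v)=f(v)(1-\rho'(v))(1-\kappa/y)+\beta(v)f'(v).
\]
This is at least $1/20$ for large $m$, because $\kappa/y\le3/4$ and the last term is $O(1/m)$. So $E>0$, and we may assume $Q>0$. Then $\kappa\le x<2/m$.

The range $y\in[\frac12,1]$ in \eqref{eq:E} shows that $E$ is at least a positive constant. By \eqref{eq:id} and \eqref{eq:P}, $1-\Gamma(\hat a)/\Gamma=O(m^{-2})$. Hence $P=O(n/m^2)$ and $a-\hat a=O(\rho/m^2)$. This gives $E>P$ when $n\le\delta m^2$, for a suitable constant $\delta>0$.

Otherwise the hypothesis gives $\delta<n/m^2\le1+(\alpha/2-2\eps+o(1))/m$, and \eqref{eq:top} gives $a=(1+o(1))/m$. For $y\ge m^{-2}$ we have $a-v\le\rho\ln\frac1y=o(a/m)$. On this range the integrand in \eqref{eq:E} is $(1-\frac\kappa y+\frac\alpha m)(1-\frac xy)+o(\frac1m)$, and elsewhere it is bounded. Thus $E=J+(1+\alpha+o(1))/m$. Treating $x\ge m^{-2}$ and $x<m^{-2}$ separately, we get $J\ge1-x-2x\ln\frac1x\ge1-\frac{mx}8-o(\frac1m)$. Therefore
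\[
E\ge1+\frac{1+\alpha-o(1)}m-\frac{mx}8 .
\]

We turn to $P$. By \eqref{eq:rho}, $r/\rho=n(1+(\alpha/2+o(1))/m)$. By \eqref{eq:id} and the bound on $a-\hat a$,
\[
1+(m-1)(\hat a-r)g/G\ge(m-1)(1-\kappa)-O(1/m).
\]
Also $Q\le(1-\kappa)(1-mx/4)$ by \eqref{eq:Q}. Substituting in \eqref{eq:P},
\[
P\le\frac n{m^2}\Big(1+\frac{1+\alpha/2+o(1)}m\Big)\Big(1-\frac{mx}4\Big)\le1+\frac{1+\alpha-2\eps+o(1)}m-\frac{mx}8 .
\]
So $E-P\ge(2\eps-o(1))/m>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We first solve the first-order conditions. We then show that the functions $V_k$ are concave, which bounds the payoff of every first-price deviation. Second-price deviations come last.

The hypothesis gives
\begin{equation}\label{eq:n}
n\ge m^2+(\alpha/2+2\eps)m\ge m^2/2 .
\end{equation}
Let $\omega=e^{-\sqrt n/8}$, so that $nm\omega=o(1/m)$. Fix a large constant $K$ depending on $F$, and let $\eta=K/m$.

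\step{Step 1: Solve the first-order conditions.} Let $d_k=1-a_{k-1}/a_k$, and consider the box
\[
a_m\in[\tfrac1{2m},\tfrac2m],\qquad d_k\in[\tfrac1{4k},\tfrac3{2k}]\quad(2\le k\le m).
\]
At each point put $r_k=b_k(a_k)$. These reserves increase and have thresholds $a_k$ by Lemma~\ref{lem:bid}. Throughout the box, \eqref{eq:rho} gives $\kappa_k\le x_k\le e^{-n/(5m)}\le\omega$. Hence $r_k=a_k(1+O(1/n))$ and $\theta_k=1-1/k+O(1/n)$.

Substitute $r_kf(a_k)$ for $N_k$ in \eqref{eq:top} and \eqref{eq:rec}. The difference of the two sides of \eqref{eq:top} is negative at $a_m=\frac1{2m}$ and positive at $a_m=\frac2m$. The difference of the two sides of \eqref{eq:rec}, divided by $a_kf(a_k)$, is
\[
\frac1k-\frac{kd_k}{k-1}+O\Big(\frac1{km}\Big).
\]
It is positive at $d_k=\frac1{4k}$ and negative at $d_k=\frac3{2k}$. The Poincar\'e--Miranda theorem says that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if each coordinate has opposite signs on the corresponding opposite faces. Fix such a zero. Downward induction in \eqref{eq:Vp} shows that $N_k=r_kf(a_k)$ for all $k$.

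\step{Step 2: Show that each $V_k$ is concave.} Any $t$ with $\beta_0(t)\le r_i\le t$ satisfies
\begin{equation}\label{eq:close}
t=a_i(1+O(1/n)),\quad\text{and hence}\quad t<r_{i+1}\quad\text{and}\quad\Gamma(t)=O(\Gamma(a_i)),
\end{equation}
where $r_{m+1}=\infty$. By \eqref{eq:sand}, this applies to the threshold of exchange $i$ after any first-price deviation by another exchange. It also applies to the root of \eqref{eq:root}, which exists exactly when $S_{i-1}\le(i-1)\Gamma(r_i)$. So $V_k$ is defined on $[0,k\Gamma(r_{k+1})]$, and there \eqref{eq:Vp} holds and $N_i>0$ for $i>k$.

The function $V_m$ is linear. Suppose that $V_k$ is concave, and increase $S_{k-1}$. The root $t$ of \eqref{eq:root} for $i=k$ falls, and $S_k$ rises, so $V_k'(S_k)$ does not rise. Also $\theta_k$ falls, because the logarithmic derivative of $(t-r_k)g(t)/G(t)$ is $1/(t-r_k)-O(1/t)>0$. The right side of \eqref{eq:Vp} increases in each of $\theta_k$, $F(t)$ and $V_k'$. So $V_{k-1}$ is concave.

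\step{Step 3: Bound the payoff of a first-price deviation.} Let exchange $j$ move to a reserve $r'$, and rank it last among equal reserves. Let $z<\bar v$ be its new threshold (otherwise it earns nothing), and let $\pi$ be its new payoff. Take the least $k\ge j$ with $r'<r_{k+1}$. Let $T$ be the sum of $\Gamma$ over the new thresholds of the exchanges $i\le k$ with $i\ne j$. The symbols $a_i,S_i,N_i,\pi_i$ keep their values from Step 1. Functions with no argument outside an integral are now evaluated at $a_k$.

By \eqref{eq:close}, exchanges $k+1,\dots,m$ still have distinct thresholds. Since $C$ is nondecreasing, $\pi\le V_k(S)-H(z)-SF(z)/k$ with $S=\Gamma(z)+T$. Bounding $V_k$ by its tangent at $S_k$ gives
\[
\pi-\pi_k\le\Phi(z):=H(a_k)-H(z)+(\Gamma(z)+T)\Big(N_k+\frac{F(a_k)-F(z)}k\Big)-N_kS_k .
\]
Treat $T$ as a constant. If $k<m$ then $z\le\eta$. If $k=m$ then $\Phi'(z)\le G(z)(1-F(z))(1/m-h_0\beta_0(z))<0$ for $z\ge\eta$. So it suffices to bound $\Phi$ on $[0,\eta]$.

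On this interval $\chi(v)=f(v)\big(v-(1-\frac1k)\rho(v)\big)+F(v)/k$ has derivative at least $1/2$. Put $y=\Gamma(z)/\Gamma$. Comparing derivatives and values at $z=a_k$ shows that
\begin{equation}\label{eq:Phi}
\frac{\Phi(z)}{f\rho\Gamma}=D(z)+\frac{r_k}\rho\cdot\frac{T-S_{k-1}}\Gamma+\frac T\Gamma\cdot\frac{F(a_k)-F(z)}{kf\rho},
\end{equation}
where
\[
D(z)=\frac{S_{k-1}}{k\Gamma}(y-1)-\frac1{f\rho\Gamma}\int_{a_k}^zG(v)\big(\chi(v)-\chi(a_k)\big)dv .
\]
We have $z-a_k\ge\rho\ln y$ for $y\ge1$, and $\rho(1-y)\le a_k-z\le\rho\ln\frac1y$ for $y\le1$. Since $S_{k-1}\le k\omega\Gamma$, it follows that
\begin{equation}\label{eq:D}
D\le\omega(y-1)-\tfrac13\int_1^y\ln t\,dt\le O(\omega)\quad(y\ge1),\qquad D\le-\tfrac16(1-y)^2\quad(y\le1).
\end{equation}

\step{Step 4: Rule out deviations that overtake no higher reserve.} Let $k=j$. By \eqref{eq:close}, $T=O(m\omega\Gamma)$. If $y\le1/2$, then \eqref{eq:Phi} is at most $-\frac1{24}+O(nm\omega)<0$.

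If $y>1/2$, then $z$ lies above the new thresholds of exchanges $1,\dots,k-1$, which are distinct. They satisfy the same equalities \eqref{eq:thr} as before, so $T=S_{k-1}$. Then $\Phi'(v)=G(v)(\tilde\chi(a_k)-\tilde\chi(v))$, where $\tilde\chi(v)=\chi(v)+S_{k-1}f(v)/(kG(v))$. The added term has derivative $O(S_{k-1}/(k\Gamma(v)))=O(\omega)$ wherever $\Gamma(v)\ge\Gamma/2$. So $\tilde\chi$ increases there, and $\Phi(z)\le\Phi(a_k)=0$.

\step{Step 5: Rule out overtaking.} Let $k>j$. Exchange $k$ now has rank $k-1$ and some threshold $\hat a\le z$. By \eqref{eq:sand} and \eqref{eq:id},
\[
\hat a-\big(1-\tfrac1{k-1}\big)\rho(\hat a)\le r_k\le a_k-\big(1-\tfrac1k-\omega\big)\rho .
\]
The left side increases in $\hat a$ with slope at most $1$. So $a_k-\hat a\ge\rho\big(\frac1{k(k-1)}-\omega\big)$. Using $\Gamma(\hat a)\le\Gamma e^{-(a_k-\hat a)/\rho}$ and $e^{-t}\le1/(1+t)$, we obtain
\[
\frac T\Gamma\le\min\Big\{y,\ 1-\frac1{k^2-k+1}\Big\}+O(m\omega).
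\]
The last term of \eqref{eq:Phi} is nonpositive for $y\ge1$. For $y<1$ it is $O((1-y)/k)+O(nm\omega)$, because $y\ln\frac1y\le1-y$. By \eqref{eq:D}, its sum with $D$ is always at most $O(k^{-2})+o(1/m)$.

The deviator starts with $\pi_j\ge\pi_k+H(a_k)-H(a_{k-1})$, where $H(a_{k-1})=O(n\omega\rho\Gamma)$. Integrating by parts as in Lemma~\ref{lem:leap}, with $t=\Gamma(v)/\Gamma$, and estimating the integrand on $t\ge m^{-2}$ as in part (a),
\[
\frac{r_k}\rho-\frac{H(a_k)}{f\rho\Gamma}=\frac{r_k-\beta_0(a_k)}\rho+\int_0^1\frac{(\beta_0f)'(v)}{f(a_k)}\frac{\rho(v)}{\rho(a_k)}\,dt=\frac1k+1+\alpha a_k+o(1/m).
\]
Also $r_k/\rho=n(1+\alpha a_k/2+o(1/m))$. Altogether,
\[
\frac{\pi-\pi_j}{f\rho\Gamma}\le1+\frac1k+\alpha a_k+O(k^{-2})+o(1/m)-\frac{n\big(1+\alpha a_k/2+o(1/m)\big)}{k^2-k+1}.
\]
This is negative once $n$ exceeds $k^2(1+\alpha a_k/2)+o(m)$. That quantity is at most $m^2+\alpha m/2+o(m)$. Indeed, if $m-k\le\sqrt m$ then $a_k=(1+o(1))/m$, by \eqref{eq:top} and the bounds on the $d_i$. Otherwise $k^2\le m^2-m^{3/2}$ and $k^2a_k=O(m)$. By \eqref{eq:n} the deviation loses, so the profile is a pure equilibrium.

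\step{Step 6: Rule out second-price deviations.} Let $j$ run a second-price auction with reserve $r'$, and let $\beta$ be any increasing symmetric bidding equilibrium. Define each threshold as the infimum of the types that clear the reserve, and let $z$ be the threshold of $j$. The envelope formula again gives interim utility $U$. So the interim payment of a type, averaged over the exchanges that it clears, is $\beta_0G+C$.

Let $p$ be its interim payment to $j$, and put $Z=\beta_0G+C-p$. The other cleared exchanges receive $\beta G\ge p$, so $Z\ge0$ above $z$. The new payoff is $H(\infty)-H(z)+\int_z^\infty(C-Z)f$. Since $\pi_j\ge H(\infty)$, it suffices to show that
\begin{equation}\label{eq:sp}
\int_z^\infty Cf\le H(z)+\int_z^\infty Zf .
\end{equation}
Let $t$ be the threshold of an exchange $i\ne j$, and suppose that $l$ reserves are at most $r_i$. Type $t$ can bid $r_i$, so $lG(t)(t-r_i)\le U(t)\le l\Gamma(t)$. Hence $\beta_0(t)\le r_i$ and $t\le\eta$. By \eqref{eq:rho}, the ratios $\Gamma(2\eta)/\Gamma(\eta)$, $\Gamma(3\eta)/\Gamma(2\eta)$ and $G(4\eta)/G(3\eta)$ are $e^{\Omega(n)}$.

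If $z\ge2\eta$, then $C\le2\Gamma(z)/m$ above $z$, while $H(z)\ge\beta_0(\eta)h_0(1-F(z))(\Gamma(z)-\Gamma(\eta))$. This proves \eqref{eq:sp} for $K\ge8/h_0$.

If $z<2\eta$, then $C\le\Gamma(2\eta)$. Above $2\eta$ all reserves are cleared, and
\[
Z(v)=\big(1-\tfrac1m\big)\big(\beta(v)G(v)-p(v)\big)=\big(1-\tfrac1m\big)\int_0^v\big(\beta(v)-\max\{r',\beta(t)\}\big)g(t)\,dt
\]
is nondecreasing. Also $Z'=(v-\beta)g=\frac gG\big(\Gamma-C-\frac Z{m-1}\big)$ as functions of $v$. If $Z(4\eta)\le\Gamma(3\eta)/4$, integrating over $[3\eta,4\eta]$ gives $Z(4\eta)\ge\frac12\Gamma(3\eta)\ln\frac{G(4\eta)}{G(3\eta)}$, a contradiction. So $\int_z^\infty Zf\ge\frac14(1-F(4\eta))\Gamma(3\eta)>\Gamma(2\eta)$, which proves \eqref{eq:sp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
The shares now sum to $1$; let $\lambda$ be the largest. Reserves above $1$ earn nothing, and payoffs are continuous on $[0,1]^m$ by Lemma~\ref{lem:bid}. A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium~\cite{Gli}. Reserve $0$ guarantees $R_0$, which gives the lower bound.

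For the upper bound, fix a pure profile, and mark with tildes the profile in which exchange $j$ moves to reserve $0$. Let types below the lowest reserve bid their values. Let $\sigma(b)$ be the total share of the exchanges with reserve at most $b$, so that $|\tilde\sigma-\sigma|\le\lambda$.

If $\tilde\beta(v)\ge\beta(v)$, type $v$ could bid $\tilde\beta(v)$ in the original profile, so $\tilde U(v)\le U(v)+\lambda v$. Otherwise $\tilde U'(v)\le U'(v)+\lambda$, because $U'=G\sigma(\beta)$. Hence $\tilde U-U-\lambda v$ never becomes positive. By symmetry, $|\tilde U-U|\le\lambda$ on $[0,1]$. The derivatives $U'$ and $\tilde U'$ are monotone with values in $[0,1]$, so integration by parts gives $\int_0^1(U'-\tilde U')^2\le3\lambda$.

For $v\in[a_j,1]$ we have $\sigma(\beta)\ge\Lambda_j$ and $\tilde U/\tilde\sigma(\tilde\beta)\le G$. Therefore
\[
(\beta-\tilde\beta)G=\frac{\tilde U}{\tilde\sigma(\tilde\beta)}-\frac U{\sigma(\beta)}\le\frac{\lambda+|U'-\tilde U'|}{\Lambda_j}.
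\]
Below $a_j$ we have $\tilde\beta\ge\beta_0$. So the move gains at least $H(a_j)-\min\{1,O(\sqrt\lambda)/\Lambda_j\}$. The exchanges with $\Lambda_j\le\lambda^{1/4}$ have total share at most $\lambda^{1/4}$. Summing with weights $\lambda_j$ and taking expectations in a mixed equilibrium gives $\E\sum_j\lambda_jH(a_j)=O(\lambda^{1/4})$.

Since $H$ is nondecreasing and positive on $(0,\infty)$, the threshold of a random query tends to $0$ in probability. By the formula for $U$, the revenue per query is $\sum_j\lambda_jR(a_j)$, where $R(a)=n\int_a^\infty(\beta_0G+\Gamma(a))f$. This function is bounded and continuous, and $R(0)=R_0$.
\end{proof}

\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:bid}]
The function $w$ is continuous and vanishes below $a_1$. On $[a_k,a_{k+1}]$ we have $w=\Lambda_k(v-b_k)$ and $w'=\Lambda_k-wg/G\le\Lambda_k$. So \eqref{eq:thr} says that $L_k(a_k)\le w(a_k)$, with equality if $a_k<a_{k+1}$.

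Each $L_l-w$ is strictly increasing on $[0,a_l]$. Under \eqref{eq:thr}, therefore, no line $L_l$ with $l\ge k$ reaches $w$ before $a_k$, and the last line with threshold $a_k$ reaches it there. This is the stated rule, and it determines the thresholds. Conversely, the rule gives finite thresholds because $\Lambda_k>\Lambda_{k-1}$. By continuity it gives $L_l(a_k)\le w(a_k)$ for all $l\ge k$. If $a_k<a_{k+1}$, the line that reaches $w$ at $a_k$ must be $L_k$. So \eqref{eq:thr} holds.

Consider any increasing symmetric equilibrium, and let $a_k$ be the infimum of the types that clear $r_k$. The interim allocation is $\Lambda_kG$ on $(a_k,a_{k+1})$. By the envelope formula~\cite{Mye}, interim utility is the integral of the interim allocation. So it equals $U$, and the bid is $b_k$. Type $a_k$ could bid $r_k$, so $L_k(a_k)\le w(a_k)$. If $a_k<a_{k+1}$, the types just above $a_k$ clear $r_k$, so $b_k(a_k)\ge r_k$. This is \eqref{eq:thr}.

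Conversely, assume \eqref{eq:thr}. On $[a_k,a_{k+1})$ the bid $b_k$ is nondecreasing, and strictly increasing on the support. It starts at $r_k$ and stays below $r_{k+1}$, because $L_{k+1}<w\le\Lambda_{k+1}(v-b_k)$. The allocation is monotone and the utility is its integral, so no type gains by imitating another. Now take a bid inside a jump at $a$. If it clears no further reserve, it is no better than the bid at the bottom of the jump. If the last reserve it clears is $r_l$ with $a_l=a$, it gives type $v$ at most $G(a)L_l(v)$. This line lies weakly below $U$ at $a$, and its slope is a subgradient of the convex function $U$ there. So it lies weakly below $U$ everywhere, and the bids form an equilibrium.

Finally, $C_k\ge\lambda_k\Gamma(a_k)/\Lambda_k$ gives the first inequality in \eqref{eq:sand}. If $l$ is the last index with $a_l=a_k$, then $r_k\le r_l=b_l(a_l)\le a_k$, which is the second. Since $\rho(v)\le v$, it follows that $a_k\le\Lambda_kr_k/\lambda_k$. The conditions \eqref{eq:thr} are closed and have a unique, locally bounded solution, so the thresholds are continuous in the reserves.
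\end{proof}

\end{document}
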